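\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathsf G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\poly}{\mathrm{poly}}

\title[Transport between reweighted Gaussian mixtures]{An Approximation Scheme with Dimension-Free Error for Unbalanced Optimal Transport and Density Control between Black-Box Reweightings of Gaussian Mixtures}
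\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Unbalanced optimal transport (UOT) and unbalanced density control (UDC) can be solved globally when both reference measures are Gaussian. We give a global approximation scheme for a nonparametric class of references. Each reference is a mixture of $k$ Gaussians on $\R^d$, with covariances at most $\sigma^2I$, multiplied by an arbitrary Borel weight with values in $[0,1]$. The weights are known only through evaluations, and we assume that they retain a fraction at least $\vartheta$ of the optimal transported mass. No smoothness, log-concavity or separation is required. A randomized algorithm, working in real arithmetic, computes the optimal cost per unit mass to \emph{additive} error $\delta\sigma^2$ and samples a plan that is optimal to the same error. Its expected running time is polynomial in $d$ and in the normalized size of the data, with an absolute exponent. It is quasi-polynomial in $k$, in $1/\vartheta$ and in the normalized penalty parameter when that is finite, and exponential in a power of $1/\delta$. Balanced transport is included, and in that case the plan has exactly the prescribed marginals. The same guarantees hold for UDC of noise-free linear systems with nonsingular system matrix and reachability Gramian.
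\end{abstract}

\maketitle

\section{Introduction}

Quadratic optimal transport (OT) asks for the coupling of two probability measures on $\R^d$ with the least mean squared displacement. Unbalanced optimal transport \cite{CPSV,LMS} replaces the marginal constraints by Kullback--Leibler (KL) penalties with weight $\gamma$. Unbalanced density control, introduced by Nakashima, Ganguly and Kashima \cite{NGK}, also replaces the squared displacement by the control energy of a linear system. All three problems are convex. Their unknown is a measure, however, and discretizing it by a grid or by samples takes a number of points that is in general exponential in $d$.

\subsection{Motivations}

Gaussian references avoid this difficulty. For them, \cite{NGK} reduces UOT and UDC to convex programs in the first two moments. Closed forms for UOT are given in \cite{JMPC} with entropic regularization and in \cite{YZ} without it. A population to be steered may nevertheless have several modes, and a target may have to avoid a nonconvex region. In these cases two moments no longer determine the solution.

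For Gaussian mixtures, the usual method couples the components in pairs and optimizes the weights of the pairs \cite{CGT,DD}. It has been carried over to density steering \cite{RPLZT,RLT} and to partial transport \cite{YaZo}. The resulting plans are feasible but generally suboptimal; see \cite{Lifted} for a study of the loss in the case of Schr\"odinger bridges. Their excess cost can grow linearly with the distance between the modes (\S\ref{sec:examples}).

For references given by an oracle, the closest work is that of Beigi, Etesami, Mahmoody and Najafi \cite{BEMN}. They ask when a transport of small or optimal cost can be computed in time polynomial in $d$. They transport the standard Gaussian to its conditioning on a set given by a membership oracle, at essentially the cost of the Knothe--Rosenblatt coupling. That cost obeys Talagrand's bound, which is a worst-case bound over sets. It need not be close to the optimal cost for the given set.

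\subsection{Natural questions}

\begin{enumerate}
\item[(Q-a)] Does some form of Gaussian reduction survive when the references are mixed, truncated or reweighted?
\item[(Q-b)] Can the global optimum then be approximated in time polynomial in $d$, with an error that does not grow with $d$, although the cost itself may be of order $d$?
\item[(Q-c)] Can a feasible plan or controller of that quality be executed in comparable time?
\end{enumerate}

We answer all three positively for Gaussian mixtures multiplied by arbitrary $[0,1]$-valued weights, provided that the weights retain a fraction $\vartheta$ of the optimal mass (Assumption~\ref{ass}).

\subsection{Contributions}

\begin{enumerate}
\item \textbf{An approximation scheme for UOT and OT.} Under this assumption, Theorem~\ref{thm:main} computes the value and samples a plan, both with additive error $\delta\sigma^2$ per unit mass. The expected time, in real arithmetic, is
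\[
N^{O(1)}\exp\big(O(H^{13}/\delta^8)\big).
\]
Here $N$ collects the dimension and the normalized size of the data. The number $H$ is logarithmic in $k$, $1/\vartheta$, $1/\delta$ and, for finite $\gamma$, in $1+\gamma/\sigma^2$. For error $O(\sigma^2H)$ the time is polynomial in all parameters (Theorem~\ref{thm:poly}).

\item \textbf{A Gaussian reduction for non-Gaussian references.} Under the same assumption, a nearly optimal plan splits into $k^2$ pieces whose marginals have bounded densities with respect to the marginals of Gaussian UOT solutions. The bound does not depend on $d$ (Proposition~\ref{prop:reduction}).

\item \textbf{Entropic regularization without a dimensional loss.} For measures of bounded relative entropy with respect to a Gaussian, a suitable entropic cost approximates the transport cost at a dimension-free rate, without any regularity (Proposition~\ref{prop:upper}). The entropic plan itself adds noise in all $d$ directions. We remove that noise algorithmically and keep both marginals exact (Proposition~\ref{prop:round}).

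\item \textbf{Density control.} For noise-free linear systems with nonsingular system matrix and Gramian, these results give an executable, nearly optimal controller (Theorem~\ref{thm:udc}).
\end{enumerate}

Several tools come from earlier work. The Gaussian formulas in Lemma~\ref{lem:gauss} are those of \cite{YZ}. The coordinatewise matching of samples in Proposition~\ref{prop:round} is the method of \cite{BEMN}; the new step is to apply it conditionally on the midpoint of an entropic plan. Comparisons of entropic and quadratic costs are classical \cite{CGP}, and the Ornstein--Uhlenbeck reference is used in \cite{FGP}. The expansions in \cite{CT,CRLVP} involve Fisher information, which can be infinite here. The optimization combines Frank--Wolfe steps \cite{Jaggi} with online gradient ascent \cite{Zink}. Evaluating a short iteration at one point by recursion is an idea from sublinear algorithms \cite{PR}, and is also used in multistage stochastic programming \cite{ZJ}.

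\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:form} states the problems. Section~\ref{sec:uot} treats UOT and OT, and Section~\ref{sec:udc} treats UDC. Section~\ref{sec:examples} gives examples, including a query lower bound in terms of $\vartheta$.

\section{Problem formulation}\label{sec:form}

\subsubsection*{Notation}
We write $\G=\cN(0,I_d)$ and $|x|_S^2=x^\top Sx$. A finite measure $\mu$ has mass $|\mu|$ and normalization $\bar\mu=\mu/|\mu|$. Absolutely continuous measures are identified with their Lebesgue densities. The marginals of a plan $\pi$ are $\pi_1,\pi_2$. We put
\[
\Ent(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu,\qquad \KL(\mu\|\nu)=\Ent(\mu|\nu)-|\mu|+|\nu|,
\]
with value $+\infty$ unless $\mu\ll\nu$. For probability measures, $W_S^2(\mu,\nu)$ is the least value of $\E|X-Y|_S^2$ over couplings, and $W_2=W_I$. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

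We use three published results.
\begin{itemize}
\item Talagrand's inequality \cite{Tal}: $W_2^2(\mu,\G)\le2\KL(\mu\|\G)$ in every dimension.
\item Relative entropy with respect to a nondegenerate Gaussian is convex along $W_2$ geodesics \cite{McC}.
\item If $P_n$ is the empirical measure of $n$ independent samples from a law $P$ on $\R$, then $\E W_2^2(P_n,P)\le C(\int x^6dP)^{1/3}n^{-1/2}$ \cite[Theorem 1]{FG}.
\end{itemize}

\subsubsection*{Reference measures}
We are given two probability mixtures, called the \emph{envelopes},
\[
\alpha^\circ=\sum_{i=1}^ka_i\alpha_i,\quad \beta^\circ=\sum_{j=1}^kb_j\beta_j,\qquad \alpha_i=\cN(m_i,\Sigma_i),\quad\beta_j=\cN(m_j',\Sigma_j'),
\]
with $a_i,b_j>0$ and $0\prec\Sigma_i,\Sigma_j'\preceq\sigma^2I$. The references are
\[
\alpha=c_\alpha w_\alpha\alpha^\circ,\qquad \beta=c_\beta w_\beta\beta^\circ,
\]
where $c_\alpha,c_\beta>0$ and $w_\alpha,w_\beta:\R^d\to[0,1]$ are Borel functions available through an evaluation oracle. The integrals $Z_\alpha=\int w_\alpha d\alpha^\circ$ and $Z_\beta=\int w_\beta d\beta^\circ$ are not given.

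\subsection{UOT problem}

\begin{problem}[UOT]\label{prob:uot}
For $0<\gamma<\infty$, minimize over finite nonnegative plans
\[
J_1(\pi)=\int|x-y|^2d\pi+\gamma\KL(\pi_1\|\alpha)+\gamma\KL(\pi_2\|\beta).
\]
For $\gamma=\infty$, minimize $\int|x-y|^2d\pi$ over couplings of $\bar\alpha$ and $\bar\beta$.
\end{problem}

As in \cite{NGK}, the mass can be separated. For a probability plan $\pi$ and $\gamma<\infty$, let
\[
\cI(\pi)=\int|x-y|^2d\pi+\gamma\Ent(\pi_1|w_\alpha\alpha^\circ)+\gamma\Ent(\pi_2|w_\beta\beta^\circ).
\]
For $\gamma=\infty$, let $\cI(\pi)$ be the transport cost if $\pi$ couples $\bar\alpha$ and $\bar\beta$, and $+\infty$ otherwise. We call $p^*=\inf\cI$ the optimal cost per unit mass. It is attained when finite, since $\cI$ is weakly lower semicontinuous with tight sublevel sets. For $\gamma<\infty$ and $c>0$, expanding the KL terms gives
\begin{equation}\label{eq:mass}
J_1(c\pi)-\min J_1=c\big(\cI(\pi)-p^*\big)+2\gamma\Big(c\log\frac c{c^*}-c+c^*\Big),\qquad c^*=\sqrt{c_\alpha c_\beta}\,e^{-p^*/(2\gamma)}.
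\end{equation}
Thus $c^*$ is the optimal mass. Let $p^\circ$ denote the value of $p^*$ when $w_\alpha=w_\beta=1$.

\begin{assumption}[Retained mass]\label{ass}
A number $\vartheta\in(0,1]$ is known such that $p^*\le p^\circ+2\gamma\log(1/\vartheta)$ if $\gamma<\infty$, and $Z_\alpha Z_\beta\ge\vartheta^2$ if $\gamma=\infty$.
\end{assumption}

For finite $\gamma$, this says that the weights leave at least a fraction $\vartheta$ of the optimal mass. The assumption holds whenever $w_\alpha,w_\beta\ge\vartheta$, so plain mixtures have $\vartheta=1$. Indicator weights are discussed in \S\ref{sec:examples}.

\subsection{Dynamical formulation}

Consider $x_{t+1}=Ax_t+Bu_t$ for $t=1,\dots,T-1$. We assume that $A$ and the Gramian
\[
\cW=\sum_{t=1}^{T-1}A^{T-1-t}BB^\top(A^\top)^{T-1-t}
\]
are nonsingular. An initial measure $\pi_1$ and control kernels $U_t(du|x)$ determine state measures $\pi_1,\dots,\pi_T$.

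\begin{problem}[UDC \cite{NGK}]\label{prob:udc}
Minimize over the initial measure and the kernels
\[
J_2=\sum_{t=1}^{T-1}\iint|u|^2U_t(du|x)\,\pi_t(dx)+\gamma\KL(\pi_1\|\alpha)+\gamma\KL(\pi_T\|\beta).
\]
For $\gamma=\infty$, the penalties are replaced by the constraints $\pi_1=\bar\alpha$ and $\pi_T=\bar\beta$.
\end{problem}

\subsection{Model of computation}

We count real arithmetic operations, comparisons, evaluations of $\exp$ and $\log$, Gaussian and uniform random numbers, and oracle calls. Symmetric eigendecompositions, and the root of the explicit monotone scalar equation \eqref{eq:root}, are treated as exact operations of polynomial cost. We make no claim about bit complexity.

Let $\delta\in(0,1]$. Let $N$ be the sum of $d$, $k$, the diameter of the set of all component means divided by $\sigma$, and, if $\gamma<\infty$, $\gamma/\sigma^2+\sigma^2/\gamma$. Put $\bar\gamma=1$ if $\gamma=\infty$ or if it is known that $w_\alpha,w_\beta\ge\vartheta$. Otherwise put $\bar\gamma=1+\gamma/\sigma^2$. Define
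\begin{equation}\label{eq:param}
K=k^2,\qquad \rho=\frac{32K\bar\gamma}{\vartheta^2\delta},\qquad H=\log(K\rho).
\end{equation}

\section{Global solutions to UOT}\label{sec:uot}

Assumption~\ref{ass} is in force throughout this section. By rescaling space we take $\sigma=1$, and we restore $\sigma$ in the final statements. Set
\[
\eps=\Big(\frac{\delta}{13H}\Big)^2,\qquad L=16H+2,\qquad Q=\max\{\rho,e^{2L/\eps}\}.
\]
None of these numbers depends on $d$. The symbol $\poly$ denotes a quantity bounded by $C(NQ)^C$.

\subsection{Gaussian reduction}

We first record the solution for one pair $e=(i,j)$ of components.

\begin{lemma}[Gaussian pairs]\label{lem:gauss}
For each $e=(i,j)$ one can compute Gaussian laws $\mu_e,\nu_e$, invertible affine coordinates $\xi=\xi(x)$ and $\eta=\eta(y)$ in which these laws equal $\G$, quadratic functions $f_e,g_e$, and a matrix $0\prec S_e\preceq I$, such that
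\begin{equation}\label{eq:split}
|x-y|^2=f_e(x)+g_e(y)+|\xi-\eta|_{S_e}^2 .
\end{equation}
The covariances of $\mu_e,\nu_e$ are at most $I$, and their means are within $2N^2$ of $m_i,m_j'$ respectively. Moreover $|f_e|\le2N^2+2|\xi|^2$ and $|g_e|\le 2N^2+2|\eta|^2$. If $\gamma=\infty$, then $\mu_e=\alpha_i$ and $\nu_e=\beta_j$. If $\gamma<\infty$, there is a constant $p_e\ge p^\circ$ with
\begin{equation}\label{eq:cert}
|x-y|^2+\gamma\log\frac{\mu_e(x)}{a_i\alpha_i(x)}+\gamma\log\frac{\nu_e(y)}{b_j\beta_j(y)}=p_e+|\xi-\eta|_{S_e}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=2/\gamma$, $P=\Sigma_i^{-1}+\kappa I$ and $P'=(\Sigma_j')^{-1}+\kappa I$. Let $T_e\succ0$ solve $T_eP'T_e=P$. Since $P,P'\succeq(1+\kappa)I$, we have $(1+\kappa)T_e^2\preceq P\preceq P^2/(1+\kappa)$. The square root is operator monotone, so $T_e\preceq P/(1+\kappa)$ and $P-\kappa T_e\succeq I$. Put $\Gamma=(P-\kappa T_e)^{-1}$. By symmetry, $(T_e\Gamma T_e)^{-1}=P'-\kappa T_e^{-1}\succeq I$. Define
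\begin{gather*}
\Delta=(I+\kappa\Sigma_i+\kappa\Sigma_j')^{-1}(m_i-m_j'),\qquad x_e=m_i-\kappa\Sigma_i\Delta,\qquad y_e=m_j'+\kappa\Sigma_j'\Delta,\\
x=x_e+\Gamma^{1/2}\xi,\qquad y=y_e+T_e\Gamma^{1/2}\eta,\qquad S_e=\Gamma^{1/2}T_e\Gamma^{1/2},\\
f_e(x)=|\Delta|^2+2\Delta^\top(x-x_e)+(x-x_e)^\top(I-T_e)(x-x_e),\\
g_e(y)=-2\Delta^\top(y-y_e)+(y-y_e)^\top(I-T_e^{-1})(y-y_e),
\end{gather*}
and $\mu_e=\cN(x_e,\Gamma)$, $\nu_e=\cN(y_e,T_e\Gamma T_e)$. Since $x_e-y_e=\Delta$, expanding the square gives \eqref{eq:split}. Also $S_e^2=\Gamma^{1/2}(T_e\Gamma T_e)\Gamma^{1/2}\preceq I$. The other bounds follow from $|\Delta|\le N$, $\kappa\le2N$ and $\|\Gamma^{1/2}\|,\|T_e\Gamma^{1/2}\|\le1$.

For finite $\gamma$, the quadratic function $f_e+\gamma\log(\mu_e/\alpha_i)$ has zero Hessian and zero gradient at $x_e$, so it is constant. The same holds for $g_e+\gamma\log(\nu_e/\beta_j)$. This proves \eqref{eq:cert}. Integrating \eqref{eq:cert} against the coupling $\xi=\eta$, and using $a_i\alpha_i\le\alpha^\circ$ and $b_j\beta_j\le\beta^\circ$, gives $p_e\ge p^\circ$.
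\end{proof}

For finite $\gamma$ the optimal marginals may lie far in the tails of the references. The next result shows that the Gaussian solutions locate them.

\begin{proposition}[Gaussian reduction]\label{prop:reduction}
There is a probability plan $\pi=\sum_e\pi^e$, with $\pi^e\geq0$, such that
\[
\cI(\pi)\le p^*+\delta,\qquad \pi^e_1\le\rho\mu_e,\qquad \pi_2^e\le\rho\nu_e .
\]
If $\gamma=\infty$, one may replace $\rho$ by $\vartheta^{-2}$.
\end{proposition}

\begin{proof}
Let $\pi^*$ minimize $\cI$, and split it into the pieces
\[
\pi^e=\frac{a_i\alpha_i(x)}{\alpha^\circ(x)}\,\frac{b_j\beta_j(y)}{\beta^\circ(y)}\,\pi^* .
\]
If $\gamma=\infty$, then $\pi_1^e\le\alpha_i/Z_\alpha\le\vartheta^{-2}\mu_e$, and likewise for $\pi_2^e$. This finishes that case.

Let $\gamma<\infty$. Let $q_1,q_2$ be the densities of $\pi_1^*,\pi_2^*$ with respect to $w_\alpha\alpha^\circ,w_\beta\beta^\circ$, and put
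\[
\Psi(x,y)=|x-y|^2+\gamma\log q_1(x)+\gamma\log q_2(y).
\]
If $\cI(\tilde\pi)<\infty$, we differentiate $\cI$ at $\pi^*$ along the segment towards $\tilde\pi$. Monotone convergence applies to the difference quotients of the convex function $q\log q$, and gives
\begin{equation}\label{eq:first}
\int\Psi\,d\tilde\pi\ge\int\Psi\,d\pi^*=p^* .
\end{equation}
Taking for $\tilde\pi$ the conditionings of $\pi^*$ shows that $\Psi=p^*$ holds $\pi^*$-almost everywhere. Consequently, for a probability plan $\pi$ and $0<m\le1$,
\begin{equation}\label{eq:restrict}
\pi\le\pi^*/m\quad\Longrightarrow\quad \cI(\pi)\le\int\Psi\,d\pi+2\gamma\log(1/m)=p^*+2\gamma\log(1/m).
\end{equation}

Fix $e$. Put $U=q_1a_i\alpha_i/\mu_e$ and $V=q_2b_j\beta_j/\nu_e$, so that $\pi^e_1\le U\mu_e$ and $\pi_2^e\le V\nu_e$. By \eqref{eq:cert},
\[
\Psi=p_e+|\xi-\eta|_{S_e}^2+\gamma\log(UV).
\]
Hence $UV\le\theta_e:=e^{(p^*-p_e)/\gamma}\le\vartheta^{-2}$ holds $\pi^*$-almost everywhere. With $t=\rho/2$ and $E=\{V<\theta_e/t\}$, we obtain
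\[
\pi^e(U>t)\le\pi^e_2(E)\le\frac{\nu_e(E)}{\vartheta^2t}.
\]

We claim that $\nu_e(E)\le\bar\gamma/(1+\gamma)$. This needs proof only when $w_\alpha,w_\beta\ge\vartheta$ and $\nu_e(E)>0$. In that case $\int Ud\mu_e\le1/\vartheta$. Apply \eqref{eq:first} to the coupling of $\mu_e$ and $\nu_e(\cdot\,|E)$ that is $W_2$-optimal in the coordinates $\xi,\eta$. The inequalities of Talagrand and Jensen give
\[
0\le2\log(1/\nu_e(E))-\gamma\log(\vartheta t).
\]
Since $\vartheta t\ge16$, this yields $\nu_e(E)\le e^{-\gamma}\le1/(1+\gamma)$, as claimed.

Thus $\pi^e(U>t)\le\delta/(16K(1+\gamma))$, and the same bound holds for $\pi^e(V>t)$. Delete both sets from every $\pi^e$. The deleted mass is at most $\delta/(8(1+\gamma))$. After normalization the densities are at most $2t=\rho$, and \eqref{eq:restrict} gives $\cI\le p^*+\delta$.
\end{proof}

\subsection{Dimension-free entropic approximation}

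By \eqref{eq:split}, the only interaction between $x$ and $y$ within a pair is the term $|\xi-\eta|^2_{S_e}$. We now replace it by an entropy.

Let $\Theta\succeq0$ and $\Omega\succ0$ be commuting matrices with $\Theta^2+\Omega^2=I$. Let $R$ be the law of
\begin{equation}\label{eq:R}
(\xi,\eta)=(\Theta M+\Omega D_1,\ \Theta M+\Omega D_2),\qquad (M,D_1,D_2)\sim\G^{\otimes3}.
\end{equation}
Both marginals of $R$ equal $\G$. For $0\prec S\preceq I$, we write $R_S$ for the choice
\begin{equation}\label{eq:theta}
\Theta^2=4S(4S+\eps I)^{-1},\quad\Omega^2=\eps(4S+\eps I)^{-1},\qquad\text{for which}\quad S=\tfrac\eps4\Theta^2\Omega^{-2}\preceq\tfrac\eps4\Omega^{-2}.
\end{equation}

\begin{proposition}[From transport cost to entropy]\label{prop:upper}
Let $\mu,\nu$ be probability measures with $\KL(\mu\|\G),\KL(\nu\|\G)\le H_0$. They have a coupling $\pi$ with
\[
\eps\KL(\pi\|R_S)\le W_S^2(\mu,\nu)+11\sqrt\eps\,H_0 .
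\]
\end{proposition}

\begin{proof}
Write $W=W_S(\mu,\nu)$. Talagrand's inequality gives $W^2\le8H_0$. Let $(X,Y)$ be an optimal coupling and let $G\sim\G$ be independent of it. Put
\[
\tilde X=\Theta X+\Omega G,\qquad\tilde Y=\Theta Y+\Omega G,\qquad M=\Theta\,\frac{X+Y}2+\Omega G .
\]
By displacement convexity in the coordinates $S^{1/2}x$, the law of $(X+Y)/2$ has relative entropy at most $H_0$ with respect to $\G$. By data processing, so does the law of $M$.

Let $G_1=\Omega X-\Theta G$. The pair $(\tilde X,G_1)$ is an orthogonal image of $(X,G)$, and $X=\Theta\tilde X+\Omega G_1$. By the chain rule, the conditional law $P_1(\cdot|\tilde X)$ of $G_1$ satisfies $\E\KL(P_1(\cdot|\tilde X)\|\G)\le H_0$. Define $P_2(\cdot|\tilde Y)$ from $Y$ in the same way.

Given $(X,Y,G)$, draw $G_1'\sim P_1(\cdot|\tilde X)$ and $G_2'\sim P_2(\cdot|\tilde Y)$ independently. Then $\xi=\Theta\tilde X+\Omega G_1'$ has law $\mu$, and $\eta=\Theta\tilde Y+\Omega G_2'$ has law $\nu$. Let $\pi$ be their joint law. The pair $(\xi,\eta)$ is the image of $(M,D_1,D_2)$ under the linear map in \eqref{eq:R}, where
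\[
D_1=G_1'+D,\qquad D_2=G_2'-D,\qquad D=\tfrac12\Omega^{-1}\Theta^2(X-Y).
\]
By \eqref{eq:theta} and $\Theta\preceq I$, we have $\E|D|^2\le W^2/\eps$.

Translating a law $P$ with mean $m$ by a vector $D$ adds $D^\top m+|D|^2/2$ to $\KL(P\|\G)$, and $|m|^2\le2\KL(P\|\G)$. Apply data processing and the chain rule to $(M,D_1,D_2)$. By convexity, conditioning on $(X,Y,G)$ instead of $M$ can only increase the conditional term. With the Cauchy--Schwarz inequality, we get
\[
\KL(\pi\|R_S)\le H_0+2\Big(H_0+W\sqrt{2H_0/\eps}+\frac{W^2}{2\eps}\Big).
\]
Hence $\eps\KL(\pi\|R_S)\le W^2+8\sqrt\eps H_0+3\eps H_0$.
\end{proof}

The converse has to be algorithmic. Call a nonnegative function \emph{simulable with bound $Q$} if a randomized procedure returns, at each point, an unbiased estimate of its value that lies in $[0,Q]$. One call then provides a coin whose probability of heads is the value divided by $Q$. Such coins suffice for exact rejection sampling. Products of simulable functions are simulable, and so are their integrals against kernels that can be sampled.

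\begin{proposition}[From entropy to an executable coupling]\label{prop:round}
Let $R$ be any law of the form \eqref{eq:R}, and let $\omega\in(0,1)$. Let $h$ be simulable with bound $Q'\ge1$, with $m=\int h\,dR\ge\omega$, and put $\pi=hR/m$. There is a randomized procedure that maps $\xi\sim\pi_1$ to a point $\eta'$ of law exactly $\pi_2$, with
\[
\E|\Omega^{-1}(\xi-\eta')|^2\le4\KL(\pi\|R)+\omega .
\]
Its expected number of operations and calls is polynomial in $d$, $Q'$ and $1/\omega$. For $R=R_S$, it satisfies $\E|\xi-\eta'|_S^2\le\eps\KL(\pi\|R_S)+\omega$.
\end{proposition}

\begin{proof}
Let $P$ be the law of $(M,D_1,D_2)$ with density $h(\xi,\eta)/m$ relative to $\G^{\otimes3}$. Put $H_i=\E_P\KL(P(D_i\in\cdot\,|M)\|\G)$. The chain rule and superadditivity of relative entropy with respect to a product give
\[
H_1+H_2\le\KL(P\|\G^{\otimes3})=\KL(\pi\|R)\le\log(Q'/\omega).
\]
Each conditional law of $P$ used below is sampled by rejection from the corresponding Gaussian conditional law. When the conditioning variables have their law under $P$, the mean number of trials is at most $Q'/m$.

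Given $\xi$, sample $M$ from $P(\cdot|\xi)$ and set $D_1=\Omega^{-1}(\xi-\Theta M)$. We construct a vector $D'$ one coordinate at a time. For $l=1,\dots,d$, let $P_l$ be the law under $P$ of $D_{1,l}$ given $M$ and $D_{1,<l}$. Let $P_l'$ be the law under $P$ of $D_{2,l}$ given $M$ and $D_{2,<l}=D'_{<l}$. Complete $D_{1,l}$ to a sample of size $n$ by $n-1$ fresh draws from $P_l$, and draw a sample of size $n$ from $P_l'$. Let $D_l'$ be the point of the second sample whose rank equals the rank of $D_{1,l}$ in the first. Finally, output $\eta'=\Theta M+\Omega D'$.

Conditionally on $(M,D_{1,<l},D'_{<l})$, the coordinate $D_{1,l}$ has law $P_l$. Its rank is therefore uniform and independent of the second sample, so $D_l'$ has law $P_l'$. By induction, $(M,D')$ has the law of $(M,D_2)$ under $P$. Hence $\eta'\sim\pi_2$.

By exchangeability, $\E(D_{1,l}-D_l')^2$ is the expected squared $W_2$ distance between the two empirical measures. Apply the triangle inequality through $P_l$, $\cN(0,1)$ and $P_l'$. The one-dimensional Talagrand inequality and the chain rule give $\sum_l\E W_2^2(P_l,\cN(0,1))\le2H_1$, and the same bound with $P_l'$ and $H_2$. Each coordinate has sixth moment at most $15Q'/\omega$ under $P$. The empirical bound of \cite{FG} and the inequalities of Jensen and Minkowski now yield
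\[
(\E|D_1-D'|^2)^{1/2}\le\sqrt{2H_1}+\sqrt{2H_2}+Cd^{1/2}(Q'/\omega)^{1/6}n^{-1/4}.
\]
Since $(\sqrt{2H_1}+\sqrt{2H_2})^2\le4(H_1+H_2)$, a polynomial value of $n$ gives the first bound. The second follows from \eqref{eq:theta}.
\end{proof}

\subsection{A convex surrogate}

Let $R_e$ be the law $R_{S_e}$, written in the variables $(x,y)$. It is a Gaussian coupling of $\mu_e$ and $\nu_e$. The decision variable is $z=(r_e,s_e,h_e)_e$, where $r_e,s_e:\R^d\to[0,\rho]$ and $h_e:\R^{2d}\to[0,\infty)$. These functions are densities with respect to $\mu_e$, $\nu_e$ and $R_e$. Integrals $\langle\cdot\rangle$ and norms $\|\cdot\|_1$ refer to these measures, and the norm of a family is the sum of the norms of its members. The marginal densities of $h_e$ are
\[
h_e^1(x)=\int h_e(x,y)R_e(dy|x),\qquad h_e^2(y)=\int h_e(x,y)R_e(dx|y).
\]

For $\gamma<\infty$, put $\cD_\alpha(\mu)=\gamma\Ent(\mu|w_\alpha\alpha^\circ)$. For $\gamma=\infty$, let $\hat Z_\alpha$ be an estimate of $Z_\alpha$ within a factor $2$, and let $\cD_\alpha(\mu)$ be $0$ if $\mu=w_\alpha\alpha^\circ/\hat Z_\alpha$ and $+\infty$ otherwise. Define $\cD_\beta$ in the same way. With $\psi(q)=q\log q-q$, set
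\begin{align*}
F(z)&=\sum_e\big(\langle f_er_e\rangle+\langle g_es_e\rangle\big)+\cD_\alpha\Big(\sum_er_e\mu_e\Big)+\cD_\beta\Big(\sum_es_e\nu_e\Big),\\
\cE(z)&=\sum_e\big(\langle\psi(r_e)\rangle+\langle\psi(s_e)\rangle+\langle\psi(h_e)\rangle\big),\qquad \Phi=F+\eps\cE,\\
\cV z&=(r_e-h_e^1,\ s_e-h_e^2)_e,\qquad
\cA(z)=\Big(\sum_e\langle r_e\rangle-1,\ (\langle r_e\rangle-\langle s_e\rangle)_e\Big)\in\R^{1+K}.
\end{align*}
The functional $\Phi$ is convex. The terms in $f_e,g_e$ are at most $\poly$ in absolute value, and every other term of $\Phi$ is at least $-\poly$. Product couplings and Assumption~\ref{ass} give $p^*\le\poly$. Directly from the definitions,
\begin{equation}\label{eq:norm}
\|z\|_1\le3+3\|\cA(z)\|_1+\|\cV z\|_1 .
\end{equation}

The two constraints $\cA(z)=0$ and $\cV z=0$ are treated differently. Mass placed in the wrong pair may have to travel far, so $\cA$ needs a large penalty $\Lambda$; but it has only $K+1$ components. The constraint on $\cV$ is infinite-dimensional, but a mismatch within a pair can be repaired at the dimension-free price $L$.

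\begin{lemma}[A comparison point]\label{lem:compare}
Let $\Lambda\ge1$. If $\gamma=\infty$, suppose that $\hat Z_\alpha,\hat Z_\beta$ have relative error at most $1/(\Lambda\,\poly)$, for a sufficiently large $\poly$. Then there is $z^\circ=(r^\circ,s^\circ,h^\circ)$ with
\[
\Phi(z^\circ)+L\|\cV z^\circ\|_1+\Lambda\|\cA(z^\circ)\|_1\le p^*+3\delta,\qquad
\Phi(r^\circ,s^\circ,0)+\Lambda\|\cA(z^\circ)\|_1\le p^*+3\delta .
\]
\end{lemma}

\begin{proof}
Take $\pi=\sum\pi^e$ from Proposition~\ref{prop:reduction}. Let $r_e^\circ,s_e^\circ$ be the marginal densities of $\pi^e$ and let $m_e=|\pi^e|$. The normalized marginals have relative entropy at most $\log(\rho/m_e)$ with respect to $\mu_e,\nu_e$, and $\sum_em_e\log(\rho/m_e)\le H$. Let $h_e^\circ R_e$ be $m_e$ times the coupling from Proposition~\ref{prop:upper}, or zero if $m_e=0$. Then $\cV z^\circ=0$ and $\cA(z^\circ)=0$. Since $\psi(m_e)\le0$,
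\[
\eps\sum_e\langle\psi(h_e^\circ)\rangle\le\sum_e\int|\xi-\eta|_{S_e}^2d\pi^e+11\sqrt\eps H .
\]
By \eqref{eq:split}, $F(z^\circ)=\cI(\pi)-\sum_e\int|\xi-\eta|_{S_e}^2d\pi^e$. The terms in $r^\circ,s^\circ$ contribute at most $2\eps H$ to $\eps\cE$. As $13\sqrt\eps H=\delta$, both inequalities hold with $2\delta$ in place of $3\delta$.

When $\gamma=\infty$, this computation is for $\hat Z=Z$. In general, multiply $r^\circ$ by $Z_\alpha/\hat Z_\alpha$ and $s^\circ$ by $Z_\beta/\hat Z_\beta$. The densities stay below $2\vartheta^{-2}\le\rho$ and the terms $\cD$ vanish. The left-hand sides change by at most $\Lambda\,\poly$ times the relative error, which is at most $\delta$.
\end{proof}

\begin{proposition}[Recovery of a plan]\label{prop:recover}
There is a number $\omega=1/\poly$ with the following property. Suppose that the components of $z$ are simulable with bound $Q$, that $\|\cA(z)\|_1\le\omega$, and that $\Phi(z)\le p^*+12$. After a preprocessing step that succeeds with probability $0.999$, one can sample a probability plan $\hat\pi$ with
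\[
\cI(\hat\pi)\le\Phi(z)+(L-1)\|\cV z\|_1+3\delta .
\]
Its marginals are the normalizations of $\sum r_e\mu_e$ and $\sum s_e\nu_e$. Preprocessing, drawing $x\sim\hat\pi_1$, and then drawing $y\sim\hat\pi(\cdot|x)$ from $x$ alone each take $\poly$ operations and calls in expectation.
\end{proposition}

\begin{proof}
\emph{Step 1: thinning $h$.} Fix $e$ and omit it from the notation. Let $n=\lceil Q^2/\omega^2\rceil$. At a point $x$, draw $n$ proposals $y\sim R(\cdot|x)$ and keep each with probability $h(x,y)/Q$. Let $n_1$ be the number kept. Let $n_2$ be the number of heads in $n$ tosses of a coin with probability $r(x)/Q$. Select $\min(n_1,n_2)$ of the kept proposals uniformly at random.

Given that a specified proposal is kept, the probability $\chi_1(x)$ that it is selected does not depend on its position $y$. Running the experiment with one proposal declared kept provides a coin for $\chi_1(x)$. Both counts have variance at most $n/4$, so
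\[
h^1\chi_1=\frac Qn\,\E\min(n_1,n_2)\ge\min(h^1,r)-\omega .
\]
Define $\chi_2(y)$ symmetrically, and put
\[
\tilde h=h\,\chi_1(x)\chi_2(y),\qquad\tilde r=r-\tilde h^1,\qquad\tilde s=s-\tilde h^2 .
\]
For each selected proposal $y$, toss the coin $\chi_2(y)$, and let $n_3\le n_2$ count the heads. Then $Q(n_2-n_3)/n\in[0,Q]$ has mean $\tilde r(x)$. Thus $\tilde h,\tilde r,\tilde s$ are nonnegative and simulable with bound $Q$. From $1-\chi_1\chi_2\le(1-\chi_1)+(1-\chi_2)$ we get
\[
\langle h-\tilde h\rangle\le\|(h^1-r)_+\|_1+\|(h^2-s)_+\|_1+2\omega .
\]
Since $\langle\tilde r\rangle+\langle\tilde s\rangle=\langle r-h^1\rangle+\langle s-h^2\rangle+2\langle h-\tilde h\rangle$, summing over $e$ gives
\begin{equation}\label{eq:left}
\sum_e\big(\langle\tilde r_e\rangle+\langle\tilde s_e\rangle\big)\le\|\cV z\|_1+4K\omega .
\end{equation}

\emph{Step 2: the plan.} Each $e$ gives two \emph{classes}. The matched class has left density $\tilde h_e^1$ and right density $\tilde h_e^2$. The residual class has left density $\tilde r_e$ and right density $\tilde s_e$. All these densities are at most $\rho$. The left and right masses $m_c,m_c'$ of the classes satisfy $\sum_c|m_c-m_c'|\le\omega$, and both totals are within $\omega$ of $1$.

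In preprocessing, estimate every $m_c$ to accuracy $\omega$. Call $c$ \emph{active} if the estimate is at least $3\omega$. An active class has $m_c,m_c'\ge\omega$, and an inactive class has $m_c\le4\omega$. For an active matched class, use the procedure of Proposition~\ref{prop:round} with $\tilde h_e$ and $R_{S_e}$. For an active residual class, use it with $\tilde r_e(x)\tilde s_e(y)$, $\Theta=0$ and $\Omega=I$, and with parameters $Q^2$ and $\omega^2$.

Draw $x$ from the normalization of $\sum r_e\mu_e$, and then its class $c$ given $x$, both by rejection. Insert $c$ at a uniformly random position among $n'-1$ independent left class labels, where $n'=\lceil K/\omega^2\rceil$. Draw $n'$ independent right class labels. From the two lists alone, choose a bijection that pairs as many equal labels as possible. Let $c'$ be the partner of $c$.

The inserted position is uniform and independent of the two lists, so $c'$ has exactly the law of a right label. The probability that $c\ne c'$ is the expected total variation distance between the two empirical laws, which is at most $C\omega$. If $c=c'$ and this class is active, obtain $y$ from $x$ by the procedure of that class. Otherwise draw $y$ independently from the right law of class $c'$.

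In both cases $y$ has the right law of class $c'$, conditionally on $(c,c')$. So the marginals of the resulting plan $\hat\pi$ are as stated. Independent sampling in class $c'$ takes $Q/m'_{c'}$ trials on average and is needed with probability at most $2m'_{c'}$. Sampling $c$ given $x$ takes $O(KQ)$ trials on average over $x$. The total expected work is therefore $\poly$.

\emph{Step 3: the cost.} Let $e,e'$ be the pairs to which $c,c'$ belong. Independent sampling occurs with probability at most $CK\omega$. By Lemma~\ref{lem:gauss} and the bound $\rho$ on the densities, $|x-y|^2-f_e(x)-g_{e'}(y)$ has second moment at most $\poly$. Its contribution on this event is thus at most $\poly\sqrt\omega$. Outside this event it equals $|\xi-\eta|^2_{S_e}$.

The hypothesis on $\Phi(z)$ bounds every term of $F(z)$ by $\poly$ in absolute value. Normalizing the two marginals therefore changes $F$ by at most $\poly\cdot\omega$. An active class is used with probability at most $\min(m_c,m_c')/(1-\omega)$, and $m_c\log(Q/m_c)\le Q$. Proposition~\ref{prop:round} gives
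\begin{equation}\label{eq:cost}
\cI(\hat\pi)\le F(z)+\eps\sum_{c\text{ matched}}\Big(\langle\tilde h_e\log\tilde h_e\rangle+m_c\log\frac1{m_c}\Big)
+8\sum_{c\text{ residual}}\Big(m_c\log\frac\rho{m_c}+m_c'\log\frac\rho{m_c'}\Big)+\poly\sqrt\omega .
\end{equation}
Inactive classes have been included, since their terms are nonnegative.

For the first sum we use $\tilde h\log\tilde h\le h\log_+h$ and the elementary inequality $q\log_+(1/q)\le q\log K+1/K$. Applied to $r_e,s_e,h_e$ and $m_c$, they bound the sum by
\[
\cE(z)+(1+\log K)\|z\|_1+4+2\log K .
\]
By \eqref{eq:norm} and $\eps H\le\delta/169$, its contribution to \eqref{eq:cost} is at most $\eps\cE(z)+\|\cV z\|_1+\delta$.

For the second sum we use $m\log(\rho/m)\le m\log(\rho/m_0)+m_0$ with $m_0=\delta/(16K)$. Here $\log(\rho/m_0)\le2H$. By \eqref{eq:left}, the contribution is at most $16H(\|\cV z\|_1+4K\omega)+\delta$. Since $L-1=16H+1$, a sufficiently small $\omega=1/\poly$ finishes the proof.
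\end{proof}

\subsection{Optimization-based method for solving UOT}

Fix $\omega$ as in Proposition~\ref{prop:recover}. Using $\Phi\ge-\poly$ and $p^*\le\poly$, fix $\Lambda=\poly$, with $\Lambda>3$, so large that
\begin{equation}\label{eq:Lambda}
\Phi(z)+(\Lambda-3)\|\cA(z)\|_1\le p^*+12\quad\Longrightarrow\quad\|\cA(z)\|_1\le\omega .
\end{equation}
If $\gamma=\infty$, assume from now on that $\hat Z_\alpha,\hat Z_\beta$ are as accurate as Lemma~\ref{lem:compare} requires.

Let $\lambda=(\lambda_0,(\lambda_e)_e)\in[-\Lambda,\Lambda]^{1+K}$. Let $\bu=(u_e,v_e)_e$ be a family of Borel functions $\R^d\to[-L,L]$, which we call \emph{prices}. Consider the Lagrangian
\[
\cL(z,\bu)=\Phi(z)+\lambda^\top\cA(z)+\langle\bu,\cV z\rangle,\qquad
\langle\bu,\cV z\rangle=\sum_e\big(\langle u_e(r_e-h_e^1)\rangle+\langle v_e(s_e-h_e^2)\rangle\big).
\]
Its minimization in $z$ separates into pointwise convex problems. Their optimality conditions give the minimizer, which we call the \emph{response} to $\bu$:
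\begin{equation}\label{eq:resp}
h_e(x,y)=e^{(u_e(x)+v_e(y))/\eps},\qquad r_e(x)=\min\big\{\rho,\ e^{-(f_e(x)+u_e(x)+\lambda_0+\lambda_e+t)/\eps}\big\}.
\end{equation}
Here $t=t(x)$ is the root of
\begin{equation}\label{eq:root}
\sum_er_e(x)\mu_e(x)=w_\alpha(x)\alpha^\circ(x)\cdot\begin{cases}e^{t/\gamma-1},&\gamma<\infty,\\ 1/\hat Z_\alpha,&\gamma=\infty,\end{cases}
\end{equation}
and we set $r(x)=0$ where $w_\alpha(x)=0$. The formula for $s$ is analogous, with $-\lambda_e$ in place of $\lambda_0+\lambda_e$.

The left side of \eqref{eq:root} decreases from $\rho\sum_e\mu_e(x)$ to $0$ as $t$ increases, and does so strictly once it is below its maximum. For $\gamma=\infty$, this maximum exceeds the right side, because $\sum_e\mu_e\ge\alpha^\circ$ and $1/\hat Z_\alpha\le2\vartheta^{-2}<\rho$. In both cases the root exists and is unique.

All responses are bounded by $Q$. If the prices at $x$ change by at most $\zeta$, monotonicity shows that $t(x)$ changes by at most $\zeta$. Therefore
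\begin{equation}\label{eq:stable}
\text{a change of at most $\zeta$ in the prices multiplies each response by a factor in }[e^{-2\zeta/\eps},e^{2\zeta/\eps}].
\end{equation}
This statement is pointwise, and it is uniform in $d$ and $\lambda$.

Define
\[
\tau=\frac{\delta\eps}{32L^2},\qquad\bar n=\Big\lceil\frac1\tau\log\frac{4LK\rho}\delta\Big\rceil,\qquad \varphi(q)=\frac{Lq}{|q|+\delta/(2KL)} .
\]
Starting from $\bu_0=0$, let $z_n$ be the response to $\bu_n$, and put
\begin{equation}\label{eq:iter}
\bu_{n+1}=(1-\tau)\bu_n+\tau\,\varphi(\cV z_n),
\end{equation}
where $\varphi$ acts pointwise. The prices remain in $[-L,L]$. We measure progress by the convex functional
\[
\mathcal P_\lambda(z)=\Phi(z)+\lambda^\top\cA(z)+L\|\cV z\|_1-\delta\|z\|_1 .
\]
Its last term is linear, because $z\ge0$.

\begin{lemma}[A dimension-free number of steps]\label{lem:fw}
Let $\theta_0,\dots,\theta_{\bar n-1}$ be the probability weights proportional to $(1-\tau)^{-n}$. Then $\sum_n\theta_n\mathcal P_\lambda(z_n)\le p^*+5\delta$.
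\end{lemma}

\begin{proof}
Put $\cG_n=\cL(z_n,\bu_n)=\min_z\cL(z,\bu_n)$. Lemma~\ref{lem:compare} gives $\cG_n\le p^*+3\delta$. One step changes the prices by at most $2\tau L$. By \eqref{eq:stable},
\[
\|\cV(z_{n+1}-z_n)\|_1\le2\|z_{n+1}-z_n\|_1\le\frac{16\tau L}\eps\|z_n\|_1 .
\]
Since $q\varphi(q)\ge L|q|-\delta/(2K)$, we also have $\langle\varphi(\cV z_n),\cV z_n\rangle\ge L\|\cV z_n\|_1-\delta$. Hence
\begin{align*}
\cG_{n+1}&=\cL(z_{n+1},\bu_n)+\langle\bu_{n+1}-\bu_n,\cV z_{n+1}\rangle\\
&\ge\cG_n+\tau\langle\varphi(\cV z_n)-\bu_n,\cV z_n\rangle-\tau\delta\|z_n\|_1\\
&\ge(1-\tau)\cG_n+\tau\big(\mathcal P_\lambda(z_n)-\delta\big).
\end{align*}
With $q=(1-\tau)^{\bar n}\le\delta/(4LK\rho)$, iteration gives
\[
\cG_{\bar n}\ge q\,\cG_0+(1-q)\Big(\sum_n\theta_n\mathcal P_\lambda(z_n)-\delta\Big).
\]
In $z_0$ we have $h_e=1$, so $\|\cV z_0\|_1\le2K\rho$ and $\cG_{\bar n}\le\cL(z_0,\bu_{\bar n})\le\cG_0+2LK\rho$. Combining the two bounds yields
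\[
\sum_n\theta_n\mathcal P_\lambda(z_n)\le\cG_{\bar n}+\delta+\frac{2LK\rho\,q}{1-q}\le p^*+5\delta .\qedhere
\]
\end{proof}

The functions $\bu_n$ cannot be stored, but they can be evaluated at any given point.

\begin{lemma}[Evaluation at a point]\label{lem:sim}
For every $\lambda\in[-\Lambda,\Lambda]^{1+K}$ there is $z^\lambda$ with $\mathcal P_\lambda(z^\lambda)\le p^*+6\delta$ whose components are simulable with bound $Q$. One call costs $N^{O(1)}\exp(O(H^{13}/\delta^8))$ operations.
\end{lemma}

\begin{proof}
Define estimates of the prices recursively, starting from the exact value $\bu_0=0$. To estimate the vector $u_{n+1}(x)\in\R^K$, first estimate $u_n(x)$. For each $e$, draw $J$ points $y\sim R_e(\cdot|x)$ and estimate $v_n(y)$ at each of them. Substitute these values into \eqref{eq:resp}, \eqref{eq:root} and \eqref{eq:iter}, replacing $h_e^1(x)$ by the sample mean. Treat $v_{n+1}(y)$ symmetrically. All estimates lie in $[-L,L]^K$.

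Let $\zeta_n$ be the supremum, over both sides and all points, of the expected $\ell^\infty$ error at level $n$. By \eqref{eq:stable} and the formula for $h$, each estimated response has expected error at most $2Q\zeta_n/\eps$. A sample mean adds at most $QJ^{-1/2}$. The function $\varphi$ has Lipschitz constant $2KL^2/\delta$. Summing over $e$ gives
\[
\zeta_{n+1}\le C_0(\zeta_n+J^{-1/2}),\qquad C_0=1+\frac{8K^2L^2Q}{\delta\eps}.
\]
Hence $\zeta_n\le(2C_0)^nJ^{-1/2}$. Choose $J=\lceil(2C_0)^{2\bar n}\zeta^{-2}\rceil$ with $\zeta=\delta\eps/(22KLQ)$, so that $\zeta_n\le\zeta$ for $n\le\bar n$. We have $\bar n=O(H^5/\delta^3)$ and $\log C_0=O(H^3/\delta^2)$, so $\log J=O(H^8/\delta^5)$. The recursion tree has $O((KJ+1)^{\bar n})=\exp(O(H^{13}/\delta^8))$ nodes, and the work per node is $N^{O(1)}$.

Let $\hat z_n$ be the pointwise response to the estimated prices, and let $\bar z_n=\E\hat z_n$. Then $\bar z_n$ is simulable by construction, and $\E|\hat z_n-z_n|\le2Q\zeta/\eps$ at every point, in every component.

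It remains to compare costs. At each point, $\hat z_n$ minimizes the integrand of $\cL(\cdot,0)$ plus a linear price term. The coefficient of that term is at most $L$ for $r,s$ and at most $2L$ for $h$. Compare $\hat z_n$ with $z_n$ in this pointwise problem, apply Jensen's inequality, and integrate. This gives
\[
\cL(\bar z_n,0)\le\cL(z_n,0)+4KL\cdot2Q\zeta/\eps .
\]
No bound on $f_e$, $g_e$ or $\lambda$ is used here. The other two terms of $\mathcal P_\lambda$ change by at most $(4KL+3K)\cdot2Q\zeta/\eps$. Thus $\mathcal P_\lambda(\bar z_n)\le\mathcal P_\lambda(z_n)+\delta$. Take $z^\lambda=\sum_n\theta_n\bar z_n$, which is simulated by first drawing $n$. Convexity and Lemma~\ref{lem:fw} give the claim.
\end{proof}

\begin{algo}[Transport between reweighted Gaussian mixtures]\label{alg}\
\begin{enumerate}
\item Compute the $K$ Gaussian solutions of Lemma~\ref{lem:gauss}. If $\gamma=\infty$, estimate $Z_\alpha$ and $Z_\beta$ by sampling the envelopes.
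\item Run projected online gradient ascent on $[-\Lambda,\Lambda]^{1+K}$ for $\poly$ rounds. In round $l$, use as gradient a sample estimate $\hat\cA_l$ of $\cA(z^{\lambda_l})$ with $\ell^1$ error at most $\delta/\Lambda$.
\item Let $z$ be the average of the $z^{\lambda_l}$. Construct $\hat\pi$ from $z$ by Proposition~\ref{prop:recover}.
\item Return the sampler for $\hat\pi$ and a sample estimate $\hat p$ of $\cI(\hat\pi)$.
\end{enumerate}
\end{algo}

\begin{theorem}[Near-optimality of Algorithm~\ref{alg}]\label{thm:main}
Let $\gamma\in(0,\infty]$ and $\delta\in(0,1]$, and let Assumption~\ref{ass} hold. With probability at least $0.99$, Algorithm~\ref{alg}, run with $\delta/16$ in place of $\delta$, returns a number $\hat p$ and a sampler for a probability plan $\hat\pi$ with the following properties.
\begin{enumerate}
\item $\cI(\hat\pi)\le p^*+\delta\sigma^2$ and $|\hat p-p^*|\le\delta\sigma^2$.
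\item If $\gamma=\infty$, the marginals of $\hat\pi$ are exactly $\bar\alpha$ and $\bar\beta$.
\item The algorithm, a draw of $x\sim\hat\pi_1$, and a subsequent draw of $y\sim\hat\pi(\cdot|x)$ each take expected time
\[
N^{O(1)}\exp\big(O(H^{13}/\delta^8)\big),\qquad H=\log\frac{32k^4\bar\gamma}{\vartheta^2\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We analyze the algorithm with parameter $\delta$ and $\sigma=1$. By Hoeffding's inequality and a union bound, $\poly$ samples make all estimates in Steps 1 and 2 accurate with probability $0.999$.

The box has diameter $\poly$ and the vectors $\hat\cA_l$ have norm at most $\poly$. The average regret of online gradient ascent after $n$ rounds is $O(\text{diameter}\times\text{gradient bound}/\sqrt n)$ \cite{Zink}. After $\poly$ rounds it is at most $\delta$. Writing $\operatorname{avg}$ for the average over rounds, we obtain
\[
\Lambda\|\cA(z)\|_1\le\Lambda\|\operatorname{avg}\hat\cA_l\|_1+\delta\le\operatorname{avg}\lambda_l^\top\hat\cA_l+2\delta\le\operatorname{avg}\lambda_l^\top\cA(z^{\lambda_l})+3\delta .
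\]
Lemma~\ref{lem:sim}, convexity and \eqref{eq:norm} now give
\[
\Phi(z)+(L-1)\|\cV z\|_1+(\Lambda-3)\|\cA(z)\|_1\le p^*+12\delta .
\]
By \eqref{eq:Lambda}, Proposition~\ref{prop:recover} applies and yields $\cI(\hat\pi)\le p^*+15\delta$. For $\gamma=\infty$, finiteness of $\cI(\hat\pi)$ is assertion (2).

We next justify Step 4. The variable $|x-y|^2$ has variance at most $\poly$ under $\hat\pi$, so its mean can be estimated with $\poly$ samples. For $\gamma<\infty$ we also need $\Ent(\hat\pi_1|w_\alpha\alpha^\circ)$ to accuracy $1/\poly$; the second marginal is treated in the same way. Put $\mu^\sharp=(\alpha^\circ+\sum_e\mu_e)/(K+1)$ and write $\sum_er_e\mu_e=q\mu^\sharp$. Then $q=\E\hat q$, where $\hat q=\sum_e\hat r_e\mu_e/\mu^\sharp\le(K+1)\rho$ and $\hat r$ is a response to random prices and a random $\lambda_l$. We have
\[
\Ent(q\mu^\sharp|w_\alpha\alpha^\circ)=\int q\log q\,d\mu^\sharp+\int\E\Big[\hat q\log\frac{\mu^\sharp}{w_\alpha\alpha^\circ}\Big]d\mu^\sharp .
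\]
The first integral is estimated by two levels of sampling, since $q\log q$ is $\frac12$-H\"older on $[0,(K+1)\rho]$ with constant $\poly$. The random variable in the second integral is at least $-\poly$, because $\mu^\sharp\ge\alpha^\circ/(K+1)$. It vanishes where $w_\alpha=0$. Elsewhere it equals $\hat q(t/\gamma-1)-\hat q\log\hat q$ by \eqref{eq:root}, and \eqref{eq:resp} gives
\[
\hat r_e\,t\le\rho(|f_e|+L+2\Lambda)+\eps .
\]
Since $\mu_e/\mu^\sharp\le K+1$, its second moment is at most $\poly$. The mass $\int q\,d\mu^\sharp$, needed for normalization, is estimated directly. Hence $\poly$ calls give $|\hat p-\cI(\hat\pi)|\le\delta$ with probability $0.999$.

As $\cI(\hat\pi)\ge p^*$, we conclude that $|\hat p-p^*|\le16\delta$. Every step uses $\poly$ calls to the procedure of Lemma~\ref{lem:sim} in expectation, and $\log Q=O(H^3/\delta^2)$. This gives (3). Replacing $\delta$ by $\delta/16$ completes the proof.
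\end{proof}

\begin{corollary}[Mass and unnormalized cost]\label{cor:mass}
In Theorem~\ref{thm:main}, let $\delta\sigma^2\le\gamma<\infty$ and put $\hat c=\sqrt{c_\alpha c_\beta}\,e^{-\hat p/(2\gamma)}$. On the event of success,
\[
|\log(\hat c/c^*)|\le\frac{\delta\sigma^2}{2\gamma},\qquad J_1(\hat c\hat\pi)\le\min J_1+3\delta\sigma^2c^* .
\]
\end{corollary}

\begin{proof}
The first bound is immediate. For the second, use \eqref{eq:mass}, the bound $\hat c\le e^{1/2}c^*$, and $te^t-e^t+1\le t^2$ for $|t|\le1/2$.
\end{proof}

The error is proportional to $c^*$, so the statement remains informative when $c^*$ is exponentially small in $d$. Omitting the price iteration gives a coarser but fully polynomial method.

\begin{theorem}[Polynomial time with logarithmic error]\label{thm:poly}
Under Assumption~\ref{ass}, the conclusions of Theorem~\ref{thm:main} can be achieved with error $C\sigma^2\log(2k\bar\gamma/\vartheta)$ in place of $\delta\sigma^2$, in expected time $(N/\vartheta)^{O(1)}$.
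\end{theorem}

\begin{proof}
Take $\delta=1$. Let $z^\lambda=(r,s,0)$, where $r,s$ are the responses to zero prices. They are evaluated exactly and are bounded by $\rho$. Lemma~\ref{lem:compare}, Proposition~\ref{prop:recover} and the analysis of Step 4 use only that $Q\ge\rho$ bounds the simulated values. We may therefore take $Q=\rho$, so that $\poly=(N/\vartheta)^{O(1)}$.

The second inequality of Lemma~\ref{lem:compare} gives $\Phi(z^\lambda)+\lambda^\top\cA(z^\lambda)\le p^*+3$. Step 2 then yields $\Phi(z)+\Lambda\|\cA(z)\|_1\le p^*+6$. Thus $\|\cA(z)\|_1\le\omega$ and, since $h=0$, $\|\cV z\|_1\le3$. Proposition~\ref{prop:recover} gives $\cI(\hat\pi)\le p^*+3L+6$, and Step 4 is unchanged.
\end{proof}

\section{Global solutions to UDC}\label{sec:udc}

Introduce the endpoint coordinates
\begin{equation}\label{eq:coord}
x=\cW^{-1/2}A^{T-1}x_1,\qquad y=\cW^{-1/2}x_T .
\end{equation}
These invertible linear maps send reweighted Gaussian mixtures to reweighted Gaussian mixtures.

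\begin{theorem}[Near-optimal density control]\label{thm:udc}
Let $A$ and $\cW$ be nonsingular. Suppose that Assumption~\ref{ass} holds for the images of $\alpha,\beta$ under \eqref{eq:coord}, and let $\sigma,N,H,c^*$ refer to these images. Let $\delta\in(0,1]$ with $\delta\sigma^2\le\gamma$. With probability at least $0.99$, one can construct an initial measure and a randomized controller such that the following hold.
\begin{enumerate}
\item If $\gamma<\infty$, then $J_2\le\inf J_2+3\delta\sigma^2c^*$.
\item If $\gamma=\infty$, the controller steers $\bar\alpha$ exactly to $\bar\beta$, with expected energy within $\delta\sigma^2$ of the infimum.
\end{enumerate}
The construction and each run of the controller take the expected time stated in Theorem~\ref{thm:main}, plus a polynomial in $T$ and the sizes of $A,B$. The controller draws a target at time $1$ and stores it.
\end{theorem}

\begin{proof}
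By least squares, the minimum energy needed to move from $x_1$ to $x_T$ is $|x-y|^2$. It is attained by
\begin{equation}\label{eq:control}
u_t=B^\top(A^\top)^{T-1-t}\cW^{-1}(x_T-A^{T-1}x_1).
\end{equation}
The KL terms are invariant under \eqref{eq:coord}. Every policy therefore has $J_2\ge J_1(\pi)$, where $\pi$ is its endpoint plan in these coordinates.

Conversely, given a plan $\pi$ of finite cost, start from its first marginal, draw $y$ from $\pi(\cdot|x)$, and apply \eqref{eq:control}. This controller has cost $J_1(\pi)$. Let $U_t(\cdot|x_t)$ be the conditional law of $u_t$ given $x_t$ under it. By induction on $t$, these kernels reproduce the joint law of $(x_t,u_t)$ at every time. They thus define a policy for Problem~\ref{prob:udc} with the same cost, and the two problems have the same value. Now apply Theorem~\ref{thm:main} and Corollary~\ref{cor:mass}.
\end{proof}

\section{Examples}\label{sec:examples}

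\subsection{Arbitrary endpoint constraints}
Let $E,E'\subset\R^d$ be Borel sets of standard Gaussian measure at least $\vartheta$, given by membership oracles. Theorem~\ref{thm:main}, with $k=1$ and $\gamma=\infty$, transports $\G(\cdot|E)$ exactly onto $\G(\cdot|E')$ at cost at most $W_2^2+\delta$. For fixed $\vartheta$ and $\delta$, the time is polynomial in $d$. In the setting of \cite{BEMN}, this replaces the Knothe--Rosenblatt cost by the optimal cost. The price is a worse dependence on $1/\vartheta$ and $1/\delta$.

For finite $\gamma$ and general envelopes, take $w_\alpha=\mathbf 1_E$ and $w_\beta=\mathbf 1_{E'}$. By \eqref{eq:restrict}, applied to the envelope problem, Assumption~\ref{ass} holds as soon as the normalized optimal plan between the envelopes gives mass at least $\vartheta$ to $E\times E'$. The computed plan respects both constraints almost surely.

\subsection{Comparison with componentwise plans}
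Let $\gamma=\infty$, $\alpha=\G$ and $\beta=\frac12\cN(-m,I)+\frac12\cN(m,I)$. The componentwise plan of \cite{CGT,DD} costs $|m|^2$. Instead, choose the target component by the sign of $m^\top x$, and resample only the coordinate along $m$. This plan is feasible and costs $|m|^2-2\sqrt{2/\pi}\,|m|+2$. For $|m|=\sqrt d$, the componentwise excess is therefore at least of order $\sqrt d$, whereas Theorem~\ref{thm:poly} has error $O(1)$. The same one-dimensional example is studied for Schr\"odinger bridges in \cite{Lifted}.

\subsection{The running time must depend on $\vartheta$}
Let $d=k=1$, $\gamma=\infty$ and $\vartheta\le1/2$. Take standard Gaussian envelopes and $w_\alpha=1$. Let $w_\beta$ be the indicator of the points $y\in E$ for which the fractional part of $ny+U$ is below $4\vartheta^2$. Here $U$ is a hidden uniform variable on $[0,1]$, and $E$ is either $\R$ or $[0,\infty)$.

For large $n$, Assumption~\ref{ass} holds in both cases. As $n\to\infty$, uniformly in $U$, the optimal cost tends to $0$ in the first case. In the second it tends to a number at least $2/\pi$, the squared distance between the means. With probability at least $1-4q\vartheta^2$, the first $q$ evaluations of $w_\beta$ all return zero in both cases. Estimating $p^*$ to error $1/4$ with probability $2/3$ therefore requires at least a constant multiple of $\vartheta^{-2}$ queries.

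\section{Conclusion}

The Gaussian solution of UOT is useful well beyond Gaussian references. For reweighted mixtures that retain a fixed fraction of the optimal mass, it locates the optimizer and accounts for the part of the cost that grows with the dimension. The remaining problem has bounded entropy and can be solved approximately in a number of local steps that does not depend on $d$. This gives nearly optimal values, plans and controllers without regularity of the weights.

Theorem~\ref{thm:main} is a complexity result. Its dependence on $\delta$ is far too large for practical use, and we have not optimized the exponents. We do not know whether, for fixed $\delta$, the dependence on $k$ and $1/\vartheta$ can be made polynomial. Process noise and singular Gramians are not covered.

\end{document}
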